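\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\ctwo}{\ensuremath{\mathbf{C}^2}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\voc}{\mathcal{P}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\Unif}{\mathsf{Uniform}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of Sampling Liftability for Two-Variable Logic with Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weighted first-order model sampling asks for a random model of a sentence over a finite domain, drawn with probability proportional to its weight. Wang, Pu, Wang and Ku\v{z}elka proved that this takes time polynomial in the domain size for every sentence of two-variable logic with counting quantifiers, even under cardinality constraints. Their proof, like the later one of Zou et al., rests on computing the total weight of the completions of a partial model. We give a proof that counts no completions. We sort all structures, models or not, into polynomially many classes on which truth and weight are constant. One unweighted recurrence yields the size of every class and a uniform sampler for it. The sentence, the cardinality constraints and the weights are then enforced together by a single random choice of a class. The proof is self-contained and uses no theorem on model counting.
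\end{abstract}
\end{frontmatter}

\section{Introduction}

Given a first-order sentence, a domain size $n$ and weights on the predicates, \emph{weighted first-order model counting} (WFOMC) asks for the total weight of the models. Its companion, \emph{weighted first-order model sampling} (WFOMS), asks for one model drawn in proportion to its weight. Sampling from Markov logic networks is a problem of this kind, and so are many problems of random generation. With unit weights, for instance, the sentence
\[
  \forall x\forall y:\bigl(\neg E(x,x)\land(E(x,y)\Rightarrow E(y,x))\bigr)\ \land\ \forall x\exists_{=k}y:E(x,y)
\]
asks for a uniformly random $k$-regular graph. It belongs to \ctwo{}, the two-variable fragment with counting quantifiers.

Wang, Pu, Wang and Ku\v{z}elka~\cite{WPWK} proved that WFOMS takes time polynomial in $n$ for every fixed \ctwo{} sentence, also in the presence of cardinality constraints. Their sampler repeatedly calls Ku\v{z}elka's counting algorithm~\cite{Kuz}. Zou et al.~\cite{Fast} recently replaced these calls by a dynamic program, which gives the simplest earlier proof that we know. Both proofs follow the same plan. They fix part of a model, record what each element still requires, and show that the total weight of the valid completions depends only on a small summary of these requirements.

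The contribution of this paper is a simpler proof of the full theorem, obtained by changing what is counted. We count \emph{all} structures, without weights, according to a statistic that we call the \emph{census}. The proof consists of three observations.
\begin{itemize}
  \item After subformulas are given names, the sentence only tests the atoms true of each element and its numbers of witnesses, up to fixed thresholds.
  \item The histogram of these data, together with the cardinalities of the predicates, is the census. It decides whether a structure is a model and what it weighs.
  \item When one element is added, the number of ways to pass from one census to another is a sum of products of multinomial coefficients.
\end{itemize}
We therefore draw a census first, and then a uniformly random structure with that census. Every intermediate object is an ordinary structure on a smaller domain, and it is not required to satisfy anything. As a result the proof needs no residual constraints, no validity tests for partial models, no separate phase for the unary predicates, and no lemma comparing the completions of two partial models. Cardinality constraints need no argument of their own. The individual tools are known, and our sampler is not meant to compete in speed with that of~\cite{Fast}.

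Sections~\ref{sec:prelim} and~\ref{sec:wfoms} fix the terminology and the problem. Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:complexity} comments on its cost, Section~\ref{sec:related} traces its ingredients to earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{First-order Logic}

We work with a finite vocabulary $\voc$ of unary and binary predicates, without constants or function symbols. Other arities are covered in Remark~\ref{rem:arity}. Formulas of \ctwo{} use only the variables $x$ and $y$. They are built from atoms, including $x=y$, by Boolean connectives and the quantifiers $\forall$, $\exists$, $\exists_{=k}$, $\exists_{\le k}$ and $\exists_{\ge k}$. The last kind suffices: $\exists$ is $\exists_{\ge1}$, $\forall$ is $\neg\exists\neg$, $\exists_{\le k}$ is $\neg\exists_{\ge k+1}$, and $\exists_{=k}$ is the conjunction of $\exists_{\le k}$ and $\exists_{\ge k}$.

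Structures have domain $[n]=\{1,\dots,n\}$ and are not identified up to isomorphism. There is one structure on $[0]=\emptyset$. We write $|P|$ for the number of true ground atoms of a predicate $P$. A \emph{cardinality constraint} compares some $|P|$ with a natural number, as in $|P|\le 7$.

\subsection{Types and Tables}
\label{sub:types}

A \emph{1-type} is a truth assignment to the atoms $P(x)$ and $R(x,x)$ over $\voc$. A \emph{2-table} is a truth assignment to the atoms $R(x,y)$ and $R(y,x)$. A structure on $[n]$ amounts to a free choice of a 1-type for each element and a 2-table for each pair $(a,b)$ with $a<b$.

Let $\varphi(x,y)$ be quantifier-free. The 1-type of $a$ determines the truth value of $\varphi(a,a)$. For $a<b$, the 1-types of $a$ and $b$ and the 2-table of $(a,b)$ determine those of $\varphi(a,b)$ and $\varphi(b,a)$.

\section{Weighted First-Order Model Sampling}
\label{sec:wfoms}

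Let $w,\bar w:\voc\to\mathbb{R}_{\ge0}$. The \emph{weight} of a structure on $[n]$ is
\begin{equation}
  \prod_{P\in\voc} w(P)^{|P|}\,\bar w(P)^{\,n^{\mathrm{ar}(P)}-|P|},
  \label{eq:weight}
\end{equation}
where $\mathrm{ar}(P)$ is the arity of $P$ and $0^0=1$.

\begin{definition}[Sampling liftability~\cite{WPWK}]
A sentence is \emph{domain-liftable under sampling}, or \emph{sampling liftable}, if for all fixed $w,\bar w$ there is an algorithm with the following property. Given $n\ge1$ such that the models on $[n]$ have positive total weight, it outputs one of them with probability exactly proportional to its weight, in time polynomial in $n$.
\end{definition}

As in~\cite{WPWK,Fast}, an algorithm may do exact arithmetic on the weights and may draw from an explicitly listed distribution. Section~\ref{sec:complexity} treats rational weights and fair coins.

\section{\ctwo{} with Cardinality Constraints is Sampling Liftable}
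\label{sec:main}

The following is Theorem~4 of~\cite{WPWK}. Its case $\Upsilon=\top$ is Theorem~3 there, which contains Theorems~1 and~2.

\begin{theorem}
\label{th:main}
Let $\Gamma$ be a \ctwo{} sentence and $\Upsilon$ a Boolean combination of cardinality constraints. Then $\Gamma\land\Upsilon$ is sampling liftable, even if the numbers in $\Upsilon$ are part of the input.
\end{theorem}

\subsection{A Working Example}

We first show the idea on an example from~\cite{WPWK}, the uniform generation of graphs without isolated vertices. Let $N_i(z)$ be the number of graphs on $[i]$ with exactly $z$ isolated vertices. Take any such graph, and join a new vertex to $s$ of the isolated vertices and $t$ of the others. This can be done in $\binom zs\binom{i-z}{t}$ ways. The result has $z+1$ isolated vertices if $s=t=0$, and $z-s$ otherwise. Hence $N_i$ determines $N_{i+1}$. From $N_3(0)=4$, $N_3(1)=3$ and $N_3(3)=1$ we get
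\[
  N_4(0)=4\cdot7+3\cdot4+1\cdot1=41.
\]
To draw one of these $41$ graphs, choose $z=0$, $1$ or $3$ with probability $28/41$, $12/41$ or $1/41$. Recursively draw a uniform graph on $[3]$ with $z$ isolated vertices, and attach vertex $4$ in a uniformly chosen one of the $7$, $4$ or $1$ suitable ways. The smaller graph need not be a model.

\subsection{Normal Form}

We use the standard device of naming subformulas~\cite{Scott,GOR}.

\begin{lemma}
\label{le:normal}
For every \ctwo{} sentence $\Gamma$ there is a sentence
\begin{equation}
  \forall x:\Bigl(\psi(x)\land\bigwedge_{j\in[m]}\bigl(A_j(x)\Leftrightarrow\exists_{\ge k_j}y:\varphi_j(x,y)\bigr)\Bigr),
  \label{eq:normal}
\end{equation}
with new unary predicates $A_j$ and quantifier-free $\psi,\varphi_j$, such that for every $n\ge1$, forgetting the $A_j$ is a bijection from its models on $[n]$ to those of $\Gamma$.
\end{lemma}

\begin{proof}
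Write all quantifiers in the form $\exists_{\ge k}$. For $j=1,2,\dots$, pick an innermost quantified subformula. If it is $\exists_{\ge k_j}y:\varphi_j(x,y)$, replace it by $A_j(x)$. If it is $\exists_{\ge k_j}x:\varphi_j(y,x)$, replace it by $A_j(y)$. Do this even when the subformula has no free variable. The process ends with a quantifier-free formula $\chi(x,y)$, and we put $\psi(x)=\chi(x,x)$.

Since $\varphi_j$ mentions $A_l$ only for $l<j$, every structure has exactly one expansion in which the $m$ equivalences hold for all $x$. In that expansion each replacement preserves truth under every assignment to $x$ and $y$. So $\forall x:\psi(x)$ holds there if and only if $\Gamma$ does.
\end{proof}

With $w(A_j)=\bar w(A_j)=1$, the bijection preserves weights and the truth of $\Upsilon$. From now on we therefore assume that $\Gamma$ is~\eqref{eq:normal} and that $\voc$ contains the $A_j$.

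\subsection{Colors and Censuses}

Let $\A$ be \emph{any} $\voc$-structure on $[i]$, where $i\ge0$. In particular, the $A_j$ need not obey the equivalences in~\eqref{eq:normal}. Write $\bphi(a,b)\in\{0,1\}^m$ for the vector of truth values of $\varphi_1(a,b),\dots,\varphi_m(a,b)$, and let $\bk=(k_1,\dots,k_m)$. Minima of vectors are taken coordinatewise.

\begin{definition}[Color and census]
The \emph{color} of an element $a$ of $\A$ is the pair
\[
  \Bigl(\text{1-type of }a,\ \ \min\bigl(\bk,\textstyle\sum_{b\in[i]}\bphi(a,b)\bigr)\Bigr).
\]
The \emph{census} $h$ of $\A$ lists the number $h_c$ of elements of each color $c$ and the cardinality $|P|$ of each $P\in\voc$. We write $N_i(h)$ for the number of structures on $[i]$ with census $h$.
\end{definition}

The colors range over a finite set that does not depend on $i$. The color of $a$ tells whether the formula under $\forall x$ in~\eqref{eq:normal} holds at $a$. The cardinalities give the truth value of $\Upsilon$ and the weight~\eqref{eq:weight}. So from the census $h$ of a structure $\A$ on $[n]$ we can compute
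\begin{equation}
  W(h)=\begin{cases}\text{the weight of }\A&\text{if }\A\models\Gamma\land\Upsilon,\\ 0&\text{otherwise.}\end{cases}
  \label{eq:W}
\end{equation}
It remains to count, and to sample uniformly, the structures with a given census.

\subsection{Adding One Element}

A structure $\B$ on $[i]$, $i\ge1$, consists of its restriction $\A$ to $[i-1]$, the 1-type $\tau$ of $i$, and the 2-tables of the pairs $(a,i)$ with $a<i$. Let $h$ be the census of $\A$. For each color $c$ and 2-table $\pi$, let
\[
  g_{c,\pi}=\bigl|\{a<i:\ a\text{ has color }c\text{ in }\A\text{ and }(a,i)\text{ has 2-table }\pi\}\bigr|.
\]
We say that $\B$ \emph{extends $\A$ by} $(h,\tau,g)$. An \emph{$i$-step} is any triple $(h,\tau,g)$ in which $N_{i-1}(h)>0$, $\tau$ is a 1-type, and $g$ is a matrix of non-negative integers with $\sum_\pi g_{c,\pi}=h_c$ for all $c$. Thus every structure on $[i]$ extends exactly one structure by exactly one $i$-step.

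\begin{lemma}
\label{le:step}
Let $(h,\tau,g)$ be an $i$-step and let $\A$ have census $h$. Then $\A$ has exactly
\[
  M(g)=\prod_c\frac{(\sum_\pi g_{c,\pi})!}{\prod_\pi g_{c,\pi}!}
\]
extensions by this step. They all have the same census $\nxt(h,\tau,g)$, which is computable in polynomial time from the step alone.
\end{lemma}

\begin{proof}
To choose such an extension is to split, for each $c$, the $h_c$ elements of color $c$ into parts indexed by the 2-tables, with sizes $g_{c,\pi}$. There are $M(g)$ ways to do so.

Consider one of these extensions. The $\varphi_j$ are quantifier-free, so $\bphi(a,b)$ keeps its value for $a,b<i$. By Section~\ref{sub:types}, $\tau$ determines $\bphi(i,i)$. Likewise, if $a$ has color $c$ in $\A$ and $(a,i)$ has 2-table $\pi$, then $c$, $\pi$ and $\tau$ determine $\mathbf u_{c,\pi}=\bphi(a,i)$ and $\mathbf v_{c,\pi}=\bphi(i,a)$. We can now read off the new census.
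\begin{itemize}
  \item For $c=(\sigma,\mathbf e)$, the elements counted by $g_{c,\pi}$ get the color $(\sigma,\min(\bk,\mathbf e+\mathbf u_{c,\pi}))$, because $\min(k,d+u)=\min(k,\min(k,d)+u)$ for $u\ge0$.
  \item The element $i$ gets the color $\bigl(\tau,\min(\bk,\bphi(i,i)+\sum_{c,\pi}g_{c,\pi}\mathbf v_{c,\pi})\bigr)$.
  \item Each $|P|$ grows by $|\tau|_P+\sum_{c,\pi}g_{c,\pi}|\pi|_P$, where $|\cdot|_P$ is the number of $P$-atoms that a 1-type or 2-table makes true.\qedhere
\end{itemize}
\end{proof}

Sorting the structures on $[i]$ by their steps gives
\begin{equation}
  N_i(h')=\sum_{\substack{i\text{-steps }(h,\tau,g):\\ \nxt(h,\tau,g)=h'}}N_{i-1}(h)\,M(g).
  \label{eq:rec}
\end{equation}
The only nonzero value of $N_0$ is $1$, at the all-zero census.

\subsection{Sampling Algorithm}

Algorithm~\ref{alg:uniform} picks a term of~\eqref{eq:rec} in proportion to its size, and then one of the structures counted by that term.

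\begin{algorithm}[htb]
\caption{$\Unif(i,h')$}
\label{alg:uniform}
\textbf{Input:} An integer $i\ge0$ and a census $h'$ with $N_i(h')>0$\\
\textbf{Output:} A uniformly random structure on $[i]$ with census $h'$
\begin{algorithmic}[1]
  \State \textbf{if} $i=0$ \textbf{then return} the empty structure
  \State Among the $i$-steps with $\nxt(h,\tau,g)=h'$, draw $(h,\tau,g)$ with probability $N_{i-1}(h)M(g)/N_i(h')$
  \State $\A\gets\Unif(i-1,h)$
  \State For each $c$, shuffle the elements of color $c$ in $\A$ uniformly, and cut the list into consecutive parts $S_{c,\pi}$ of sizes $g_{c,\pi}$
  \State \Return the extension of $\A$ in which $i$ has 1-type $\tau$ and $(a,i)$ has 2-table $\pi$ whenever $a\in S_{c,\pi}$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The sampler computes the nonzero values of $N_0,\dots,N_n$ by~\eqref{eq:rec}, draws a census $h$ with probability proportional to $N_n(h)W(h)$, and returns $\Unif(n,h)$.

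\emph{Correctness.} We show by induction on $i$ that $\Unif(i,h')$ is uniform on the structures with census $h'$. This is clear for $i=0$. For $i\ge1$, let $\B$ have census $h'$ and extend $\A$ by $(h,\tau,g)$. By Lemma~\ref{le:step}, $\nxt(h,\tau,g)=h'$. The output is $\B$ exactly when line~2 draws this step, line~3 returns $\A$, and line~4 produces the right one of $M(g)$ equally likely splittings. The probability of this is
\[
  \frac{N_{i-1}(h)M(g)}{N_i(h')}\cdot\frac1{N_{i-1}(h)}\cdot\frac1{M(g)}=\frac1{N_i(h')},
\]
which completes the induction. By~\eqref{eq:W}, the total weight of the models is $Z=\sum_hN_n(h)W(h)$. The sampler returns a given structure with census $h$ with probability
\[
  \frac{N_n(h)W(h)}{Z}\cdot\frac1{N_n(h)}=\frac{W(h)}Z,
\]
as required.

\emph{Running time.} Let $p$, $q$ and $t$ be the numbers of 1-types, colors and 2-tables, and let $r$ be the sum of the arities in $\voc$. These are constants. A step is determined by $\tau$, by the $qt$ entries of $g$, and by the cardinalities in $h$. So there are at most $p(n+1)^{qt+r}$ steps for $i=1,\dots,n$ together. We obtain $N_i$ from $N_{i-1}$ by listing the $i$-steps and adding $N_{i-1}(h)M(g)$ to the entry at $\nxt(h,\tau,g)$. Each entry counts structures on at most $n$ elements, so it has $O(n^2)$ bits. Finally, each level of $\Unif$ scans the $i$-steps, computes the colors in one structure, and shuffles fewer than $n$ elements. All of this takes polynomial time.
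\end{proof}

\begin{remark}[Other arities]
\label{rem:arity}
The types and tables of~\cite{WPWK} presuppose unary and binary predicates, but the theorem holds for all arities. A nullary predicate $P$ is recorded in the census as $|P|\in\{0,1\}$, so its value is available when $W$ and $\nxt$ are computed. The recursion then starts from one structure on $[0]$ for each assignment to these predicates.

For arities above two, let 1-types cover all atoms whose only variable is $x$, and 2-tables all atoms over $\voc$ containing both $x$ and $y$. The recurrence and $\Unif$ then apply verbatim to the ground atoms with at most two distinct arguments. The remaining $\ell_P$ ground atoms of a predicate $P$ do not affect $\Gamma$. Along with $h$, draw the numbers $z_P$ of them that are true, in proportion to $N_n(h)W(h,z)\prod_P\binom{\ell_P}{z_P}$. Here $W(h,z)$ is~\eqref{eq:W} with $z_P$ added to each $|P|$, and there are polynomially many pairs $(h,z)$. Then make a uniformly random set of $z_P$ of these atoms true.
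\end{remark}

\section{Complexity Discussion}
\label{sec:complexity}

The recurrence is evaluated with $O(n^{qt+r})$ arithmetic operations and table accesses. We have made no attempt to lower this exponent. The algorithm of~\cite{Fast}, which needs only $O(n^2)$ unit-cost operations per sample after preprocessing, is the one designed for practical use.

Real numbers occur only in the first draw. If the weights are rational, we can clear denominators, and every draw becomes the choice of a uniform integer below a bound with polynomially many bits. Rejection produces such an integer from fair coins in fewer than two trials on average. The sampler is then exact and uses an expected polynomial number of bit operations. No sampler using fair coins has a worst-case bound in general, since a probability such as $1/3$ cannot be realized with boundedly many flips.

The numbers $N_i(h)$ do not depend on the weights or on $\Upsilon$, so one table serves all choices of them. The formula $Z=\sum_hN_n(h)W(h)$ also solves WFOMC. The counting theorem of~\cite{Kuz}, which the original proof takes as input, is thus a by-product here.

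\section{Related Work}
\label{sec:related}

Polynomial-time WFOMC was established for universal two-variable sentences by Van den Broeck~\cite{VdB}, for all two-variable sentences by Van den Broeck, Meert and Darwiche~\cite{VMD}, and for \ctwo{} by Ku\v{z}elka~\cite{Kuz}. The sampling results followed in the same order~\cite{AAAI22,LICS23,WPWK}.

The two earlier proofs for \ctwo{} adapt the classical method of sampling by counting completions~\cite{JVV}. Wang et al.~\cite{WPWK} draw all 1-types and then remove elements one at a time. They express the remaining requirements by auxiliary predicates, prove that each removal is a sound reduction, and get the probabilities from WFOMC with unary evidence. A further reduction handles cardinality constraints. Our matrix $g$, its multinomial count and the random splitting in line~4 are taken from their sampling of 2-table configurations. We apply them to adding an element to an unconstrained structure, where every matrix with the right row sums is allowed.

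Zou et al.~\cite{Fast} draw all 1-types and then one 2-table at a time. They summarize a partial model by the residual state of a pivot element and two histograms of residual states, for the elements whose 2-table with the pivot is decided or pending. They set aside three kinds of invalid partial models, prove that equal summaries have equal completion weights, and compute those weights by a backward dynamic program. In our proof this machinery is replaced by Lemma~\ref{le:step} and the recurrence~\eqref{eq:rec}, neither of which refers to satisfaction or to weights.

The closest relatives of~\eqref{eq:rec} are incremental counting algorithms. T\'oth and Ku\v{z}elka~\cite{TK} grow the domain one element at a time while keeping a histogram of 1-types. Sun et al.~\cite{Sun} add witness counts to this histogram, as our colors do. Their algorithm computes weighted counts for a normal form with conjuncts $\forall x\exists_{=k}y$ and $\exists_{=k}x$. As observed in~\cite{WPWK}, the reduction of~\cite{Kuz} to such a form introduces negative weights, which a sampler cannot use. Letting the counts saturate, and testing the sentence only at the end, allows us to stop at the bijective normal form~\eqref{eq:normal}.

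Histograms of interchangeable elements are a standard tool of lifted inference~\cite{Milch,Beame}, and Kopczy\'nski and Tan~\cite{KT} describe the models of \ctwo{} through degree conditions. Algorithm~\ref{alg:uniform} is an instance of the recursive method of Nijenhuis and Wilf~\cite{NW}; see also~\cite{FZV}. That method has recently been applied to tables indexed by logical states for graphs of bounded treewidth~\cite{TW}. What we add is the reduction of the whole theorem to uniform generation with a prescribed census, after which these tools suffice in their most basic form.

\section{Conclusion and Future Work}
\label{sec:conclusion}

Every WFOMS distribution of a \ctwo{} sentence with cardinality constraints is, after subformulas are named, a mixture of polynomially many uniform distributions, one for each census. A single recurrence gives the sizes of these classes and a sampler for each of them. It would be interesting to know which further axioms, such as the tree axiom raised in~\cite{WPWK}, can be decided from an enriched census that still satisfies an analogue of Lemma~\ref{le:step}.

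\end{document}
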